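\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite,url}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}[1]{\mathbf{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ext}{\mathrm{Extract}}
\newcommand{\calt}{\mathcal{T}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\cald}{\mathcal{D}}

\begin{document}

\title{The Optimal Redundancy of Reliable Clustering on Linearly Coded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

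\begin{abstract}
We determine how much redundant storage is needed to cluster a dataset held by $s$ machines when any $t$ of them may fail to respond. Redundant data assignment needs $t+1$ copies of every point. We show that, with binary linear storage codes, the optimal redundancy for $k$-median and $k$-means is
\[
\Theta\Big(\min\Big\{t+1,\ \frac{s}{s-t}\log (k+1)\Big\}\Big).
\]
Thus redundancy $O(\log k)$ tolerates the loss of any half of the machines. The machines compute directly on coded data and send one message each, of length polylogarithmic in the number of points. From these messages the coordinator builds an $\eps$-coreset. The scheme also handles Byzantine machines. Below the stated redundancy, every finite approximation factor requires communication polynomial in the number of points, even with interaction. The hard instances have dimension about $\log k$. Once the dimension exceeds a polylogarithmic threshold, we achieve $1+o(1)$ times the redundancy needed merely to keep the data recoverable.
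\end{abstract}

\section{Introduction}

A standard way to cluster a large dataset is to spread it over $s$ compute nodes, ask each node for a short summary of its share, and let a coordinator cluster the summaries. The method is fragile. A handful of points can form a cluster of their own, and if the nodes that hold them \emph{straggle}, that is, fail to answer in time, the solution can be arbitrarily bad.

Gandikota, Mazumdar and Rawat~\cite{GMR} asked for clustering algorithms whose guarantees survive any $t$ stragglers. They assign each point to several nodes and reweight the summaries that arrive. For nodes that straggle independently at random, they showed that $O(\log n)$ copies of each of the $n$ points are enough. Bulusu et al.~\cite{BGMRV} developed this approach further and extended it to \emph{Byzantine} nodes, which may send false answers. For worst-case stragglers, however, an assignment must place every point on $t+1$ nodes, since otherwise the point can be lost. If a tenth of the nodes may straggle, the average node holds a tenth of the whole dataset, however many nodes there are.

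An erasure code protects the data against the same failures with redundancy only $s/(s-t)$. The difficulty is to compute on the coded symbols. Lagrange coded computing~\cite{LCC} evaluates polynomials on them, with redundancy proportional to the degree, but the distance to the nearest center is not a polynomial of low degree. Yang and Avestimehr~\cite{YA} handle Boolean functions by thresholding low-degree polynomials. Their coordinator downloads a value for every data point, so the communication is linear in $n$. Work on low-bandwidth computation over Reed--Solomon codes has treated linear functions~\cite{SW} and limitations for quadratic ones~\cite{BW}. Coding has also been combined with sketching for linear algebra~\cite{CM}, and fault tolerant coresets~\cite{PSS} protect a summary after it has been computed. We are not aware of an earlier low-communication clustering scheme that tolerates $t$ worst-case stragglers with redundancy below $t+1$.

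This paper gives such a scheme and proves that its redundancy is optimal, up to an absolute constant, among binary linear codes. We first show that a coreset can be read off from a short list of polynomials of degree about $\log k$ in the \emph{bits} of the data (cf.~Sections~\ref{sec:sketch} and~\ref{sec:coreset}). We then construct two storage codes on which these polynomials can be evaluated (cf.~Section~\ref{sec:codes}). The first has redundancy $O(\log(k+1))\cdot s/(s-t)$ in every dimension. The second has redundancy $(1+o(1))\,s/(s-t)$ in high dimension. Both correct $b$ Byzantine nodes when $t$ is replaced by $t+2b$. Finally, we prove the lower bound by embedding multiparty set disjointness into an arbitrary linear code of small redundancy (cf.~Section~\ref{sec:lower}).

\section{Background}\label{sec:background}

We fix notation, state two known theorems that we use, and define the problem. Logarithms written $\log$ are binary.

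\subsection{Clustering and coresets}

The dataset is a sequence $P=(\p p_1,\dots,\p p_n)$ of points of $\{0,\dots,2^L-1\}^d$, with repetitions allowed. It occupies $ndL$ bits. We assume $n\ge\max\{s,2\}$. For a constant $z\ge1$ and a nonempty set $C\subset\R^d$ of at most $k$ centers, let
\[
\cost(P,C)=\sum_{j\in[n]}\dist(\p p_j,C)^z,
\]
where $\dist$ is the Euclidean distance to the nearest center. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. The minimum cost is $\OPT$, and $C$ is $\alpha$-approximate if its cost is at most $\alpha\cdot\OPT$.

\begin{definition}[$\eps$-coreset]
A weighted set of points is an $\eps$-coreset for $P$ if, for every set $C$ of at most $k$ centers, its weighted cost lies between $(1-\eps)\cost(P,C)$ and $(1+\eps)\cost(P,C)$.
\end{definition}

An $\alpha$-approximate solution for an $\eps$-coreset is $\alpha\frac{1+\eps}{1-\eps}$-approximate for $P$. It therefore suffices to deliver a coreset to the coordinator.

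\subsection{Function fields and set disjointness}

Our first code uses the Garcia--Stichtenoth tower over $\F_4$.

\begin{theorem}[\cite{GS}]\label{thm:GS}
For every integer $a\ge1$ there is a function field with full constant field $\F_4$ that has at least $2^a$ rational places and genus less than $2^a$.
\end{theorem}

Our lower bound uses \emph{unique set disjointness} in the number-on-the-forehead model. The input is a matrix $Y\in\{0,1\}^{q\times N_0}$ that has at most one all-ones column. Player $u\in[q]$ sees every row except row $u$. The players share random bits, write on a common blackboard, and must decide whether an all-ones column exists.

\begin{theorem}[\cite{Sherstov}]\label{thm:disj}
Every protocol for this problem with error at most $1/3$ communicates $\Omega(\sqrt{N_0}/(2^q q))$ bits.
\end{theorem}

\subsection{Clustering on coded data}

Among the $s$ nodes, at most $t$ straggle and at most $b$ others are Byzantine. We write $s'=s-t-2b$ and assume $s'\ge1$. Some restriction on the encoder is needed, since an arbitrary encoder could solve the clustering problem itself and store the answer. As is customary in coded computation, we require linearity.

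\begin{definition}[Linear scheme]\label{def:scheme}
A public random string $\omega$, independent of $P$, determines a translation $\sigma\in\{0,\dots,2^L-1\}^d$ and binary matrices $A_1,\dots,A_s$. Let $m=d(L+1)$, and let $x(\p p)\in\F_2^m$ be the binary expansion of $\p p+\sigma$. Node $i$ stores
\[
A_i\cdot\big(x(\p p_1),\dots,x(\p p_n)\big)\qquad\text{over }\F_2 .
\]
The responding nodes and the coordinator, all of whom know $\omega$, then run an arbitrary protocol. The \emph{storage} $S$ is the maximum over $\omega$ of the total number of stored bits, and the \emph{redundancy} is $S/(ndL)$. The scheme has \emph{error} $\delta$ if, for every $P$, with probability at least $1-\delta$ over $\omega$ its output is correct for all choices of the faulty nodes and of their messages.
\end{definition}

Thus the faults may depend on both the data and the random string. The definition covers data assignments and all codes that are linear over a field of characteristic two. A scheme is \emph{lossless} if $P$ itself can always be recovered from the contents of the responding nodes. In that case any $s'$ nodes determine $P$, and averaging gives the Singleton bound
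\begin{equation}\label{eq:singleton}
\text{redundancy}\ \ge\ s/s' .
\end{equation}

We ask: \emph{what is the least redundancy at which the coordinator can cluster the data with little communication?} For $b=0$, let $\rho^*(s,t,k)$ be the infimum of the numbers $\rho$ with the following property. For all fixed $d,L,\eps,\delta$ and all large $n$, there is a lossless linear scheme with redundancy at most $\rho$ and error $\delta$ that returns an $\eps$-coreset using $n^{o(1)}$ bits of communication.

\section{Main Results}

\begin{theorem}\label{thm:main}
For all $0\le t<s$ and $k\ge1$, with absolute implied constants,
\[
\rho^*(s,t,k)=\Theta\Big(\min\Big\{t+1,\ \frac{s}{s-t}\log(k+1)\Big\}\Big).
\]
\end{theorem}

Both directions hold in a stronger form. The upper bound (Theorem~\ref{thm:upper}) uses one round, has messages of length polylogarithmic in $n$, and allows Byzantine nodes. The lower bound (Theorem~\ref{thm:lower}) applies to interactive schemes with any finite approximation factor, lossless or not. Theorem~\ref{thm:highdim} shows that the Singleton bound can be approached in high dimension.

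\subsection{A sketch of logarithmic degree}\label{sec:sketch}

Fix $\eps,\delta\in(0,1/3)$ and set
\begin{gather*}
D=\lfloor\log(k+1)\rfloor+1,\qquad h=\lceil\log n\rceil,\qquad \kappa=\frac{8kdL}{\delta},\qquad \Gamma=(3\kappa\sqrt d)^z,\\
\lambda=\frac5\eps\ln\frac{8sh(n+1)^{k(d+1)}}{\delta},\qquad
T=\Big\lceil\frac{4(1+2^z)h\lambda\Gamma}{\eps}\Big\rceil,\qquad B=16(k+1)T .
\end{gather*}
We write $\mathrm{poly}$ for a quantity bounded by a polynomial in $k,d,L,\log n,1/\eps$ and $1/\delta$.

Split $P$ into $K\le s$ \emph{parts} of $\nu=n/K$ points each. The storage code will determine $K$.\footnote{If $K$ does not divide $n$, pad the short parts with zero strings. The coordinator knows their contribution to \eqref{eq:sketch} and subtracts it. The storage grows by a factor of at most $1+s/n$.} Choose $\sigma$ uniformly. For $0\le l\le L+1$, two grid points lie in the same \emph{cell of level $l$} if they have the same value of $\lfloor(\p p+\sigma)/2^l\rfloor$. Cells of level $0$ are single points, and level $L+1$ has only one cell. For $0\le i\le h$, choose sets $I_i,I_i'\subseteq[\nu]$ by keeping each index with probability $2^{-i}$. All these choices are independent, and the same sets are used for every part.

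Let $\F$ be a field of characteristic two with $|\F|>\max\{n,2^m\}$ and $\log|\F|\le\mathrm{poly}$. Fix distinct nonzero $\theta_1,\dots,\theta_\nu\in\F$. The sketch depends on two maps.
\begin{itemize}
\item An $\F_2$-linear map $R:\F_2^m\to\F$. To get the \emph{key} $y_l(\p p)$, set the $l$ lowest bits of each coordinate in $x(\p p)$ to zero and apply $R$. The key depends only on the level-$l$ cell of $\p p$.
\item An injective, efficiently invertible map $\pi$ from grid points to vectors over $\F$ of length at most $m$. We call $\pi(\p p)$ the \emph{payload}.
\end{itemize}
In the \emph{basic sketch}, $R$ is injective and $\pi(\p p)=x(\p p)$. Only Section~\ref{sec:highdim} makes a different choice.

The sketch of a part $Q=(\p q_1,\dots,\p q_\nu)$ consists of the vectors
\begin{equation}\label{eq:sketch}
Z(l,I,e,u)=\sum_{j\in I}\theta_j^{\,u}\;y_l(\p q_j)^e\;\big(1,\pi(\p q_j)\big),
\end{equation}
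for all levels $l$, all $I\in\{I_0,I_0',\dots,I_h,I_h'\}$, $0\le e\le k$ and $0\le u<2B$. Here $0^0=1$. The sketch has $\mathrm{poly}$ bits. It allows the coordinator to delete any $k$ cells, chosen afterwards, and to list the sampled points that remain.

\begin{lemma}\label{lem:extract}
Let $H$ be a set of at most $k$ cells of level $l$, and let $\Ext(l,I,H)$ be the list of pairs $(j,\p q_j)$ with $j\in I$ and $\p q_j$ outside the cells of $H$. Suppose that the list has at most $B$ entries, and that none of its points has the same key as a cell of $H$. Then the list can be computed from the sketch in polynomial time.
\end{lemma}

The condition on keys always holds for the basic sketch. Although $B$ is large, it has no effect on the degree.

\begin{lemma}\label{lem:degree}
Each bit of the basic sketch is a polynomial over $\F_2$ of degree at most $D$ in the bits of $x(\p q_1),\dots,x(\p q_\nu)$. The polynomial is the same for every part.
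\end{lemma}

We need the following from a storage code.

\begin{property}[Resilient sketching]\label{prop:sketch}
Each node can compute one message from its contents and $\omega$, in such a way that any $s-t$ or more messages, of which at most $b$ are false, determine the sketches of all the parts.
\end{property}

\subsection{Straggler-resilient coresets}\label{sec:coreset}

Algorithm~\ref{alg:main} turns the sketches into a coreset. At each level, the coordinator moves from sparse samples to dense ones. It deletes heavily populated cells as it discovers them, so that the next sample is again small enough to list. Each point is then sampled at a rate determined by the populations of the cells that contain it.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Store $P$ with a code that has Property~\ref{prop:sketch}, and recover the sketches from the replies.
\FOR{each part $Q$}
\FOR{each level $l=0,\dots,L+1$}
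\STATE Set $H=\emptyset$.
\FOR{$i=h,h-1,\dots,0$}
\STATE Let $X=\Ext(l,I_i,H)$. Add to $H$ every level-$l$ cell with at least $2T$ points of $X$.
\STATE If $|H|>k$, or if at least $2(k+1)T$ points of $X$ lie outside $H$, go to the next level.
\STATE Otherwise \emph{accept} $(l,i)$ and record $H_{l,i}=H$.
\ENDFOR
\ENDFOR
\STATE For each $i$, let $l_i$ be the least $l$ such that $(l,i)$ is accepted, and let $H_i=H_{l_i,i}$.
\STATE Define the \emph{rank} of a point as the least $i$ for which it lies outside $H_i$.
\STATE For each $i$, output the points of rank $i$ in $\Ext(l_i,I_i',H_i)$, each with weight $2^i$.
\ENDFOR
\end{algorithmic}
\caption{Coreset from coded data}\label{alg:main}
\end{algorithm}

The \emph{ideal run} is the execution in which every call to $\Ext$ returns the correct list, whatever its length.

\begin{lemma}\label{lem:coreset}
With probability at least $1-3\delta/4$ over $\sigma$ and the sets $I_i,I_i'$, the ideal run is well defined, each of its calls to $\Ext$ returns at most $B$ entries, and its output is an $\eps$-coreset for $P$.
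\end{lemma}

\begin{theorem}\label{thm:alg}
If the storage code has Property~\ref{prop:sketch} for the basic sketch, then Algorithm~\ref{alg:main} returns an $\eps$-coreset for $P$ with error $\delta$.
\end{theorem}

\begin{proof}
The coordinator obtains the exact sketches under every fault pattern. On the event of Lemma~\ref{lem:coreset}, Lemma~\ref{lem:extract} applies to each call in turn, so the execution coincides with the ideal run.
\end{proof}

\begin{remark}
Heavy cells in grids, random translations, and sampling by level come from dynamic streaming algorithms~\cite{Indyk,FS,BFLSY}. Our analysis is closest to that of Hu et al.~\cite{HSYZ} and uses the idea of sensitivity sampling~\cite{LS,FL}. The sketches in those streaming algorithms are linear in the histogram of the points, which a node holding coded symbols does not have. Here the sketch must have low degree in the bits of the points.
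\end{remark}

\subsection{Construction of the storage code}\label{sec:codes}

\subsubsection{Logarithmic redundancy in every dimension}

Lagrange coded computing would evaluate the basic sketch, but it would store each bit as an element of a field of size at least $s$ and so lose a factor $\log s$. We avoid this loss by interpolating on a curve over $\F_4$. Each node stores a truncated power series of the interpolating function.

\begin{lemma}\label{lem:AG}
For $K=s$ there is a lossless $\F_2$-linear storage code, with equal loads and redundancy at most $56Ds/s'$, that has the following property. For every polynomial $\Phi$ over $\F_2$ of degree at most $D$ in $\nu m$ variables, each node can send $O(Ds/s')$ bits from which the coordinator recovers the value of $\Phi$ on every part, despite $t$ stragglers and $b$ Byzantine nodes.
\end{lemma}

The lemma combines the batching of~\cite{FY,LCC}, the use of curves for multiplication over small fields~\cite{ChCh,CC}, and evaluation with multiplicities~\cite{RT}. The code does not depend on $\eps$, $\delta$ or $z$.

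\begin{theorem}\label{thm:upper}
For all $d$ and $L$ there is a lossless linear scheme that tolerates $t$ stragglers and $b$ Byzantine nodes, returns an $\eps$-coreset with error $\delta$, and has redundancy
\[
O\Big(\min\Big\{t+2b+1,\ \frac{s}{s-t-2b}\log(k+1)\Big\}\Big).
\]
Each node sends a single message of $(s/s')\cdot\mathrm{poly}$ bits.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:degree}, we may apply Lemma~\ref{lem:AG} to each bit of the basic sketch. This gives Property~\ref{prop:sketch} with the second bound on the redundancy. For the first bound, take $K=\lfloor s/(t+2b+1)\rfloor$ and copy each part to its own $t+2b+1$ nodes. These nodes send the sketch of their part. At least $2b+1$ of them respond, so the majority answer is correct. In both cases Theorem~\ref{thm:alg} applies.
\end{proof}

The nodes and the coordinator run in polynomial time, given tables for the function field that depend only on $s,t,b$ and $D$.

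\subsubsection{Approaching the Singleton bound in high dimension}\label{sec:highdim}

The sketch \eqref{eq:sketch} has degree one in the payload. Only the keys appear with higher degree, and keys can be shortened by hashing. We therefore store the payloads in a code of high rate and the short keys in a code of low rate. Let
\[
\ell=\Big\lceil\log\frac{4s(L+3)(h+1)kB}{\delta}\Big\rceil=O\Big(\log\frac{skdL\log n}{\eps\delta}\Big),
\qquad
\xi=\sqrt{\frac{D\ell\lceil\log 2s\rceil}{d}}\le\sqrt{\frac{\ell^3}{d}} .
\]
Take $|\F|\ge2^\ell$, and let $R$ be a uniformly random linear map $\F_2^m\to\F_2^\ell$ followed by a fixed linear embedding into $\F$.

\begin{lemma}\label{lem:RS}
Suppose $\xi\le1/2$. For these keys and suitable $\F$, $\pi$ and $K$, there is a lossless $\F_2$-linear storage code with Property~\ref{prop:sketch}, equal loads, messages of $\mathrm{poly}$ bits, and redundancy at most $\frac{1+8\xi}{1-\xi}\cdot\frac{s}{s'}$.
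\end{lemma}

\begin{theorem}\label{thm:highdim}
If $d\ge4\ell^3$, there is a lossless linear scheme that tolerates $t$ stragglers and $b$ Byzantine nodes, returns an $\eps$-coreset with error $\delta$, and has redundancy
\[
\Big(1+O\big(\sqrt{\ell^3/d}+s/n\big)\Big)\frac{s}{s-t-2b}.
\]
Each node sends a single message of $\mathrm{poly}$ bits.
\end{theorem}

\begin{proof}
Use the code of Lemma~\ref{lem:RS}. The ideal run does not depend on $R$, and it makes at most $s(L+3)(h+1)$ calls to $\Ext$. On the event of Lemma~\ref{lem:coreset}, each call involves at most $B$ listed points and $k$ deleted cells. Two distinct cells of one level have the same key with probability $2^{-\ell}$. By the choice of $\ell$, the key condition of Lemma~\ref{lem:extract} holds in all calls except with probability $\delta/4$. The execution then coincides with the ideal run.
\end{proof}

By \eqref{eq:singleton}, when $d/\ell^3\to\infty$ and $n/s\to\infty$ this redundancy is within a factor $1+o(1)$ of the best possible for lossless storage, linear or not.

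\subsection{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ for which the following holds. Let $k\ge31$, $d\ge D$ and $n\ge2k$. Consider a linear scheme with storage $S$ that tolerates $t$ stragglers and, with error $1/100$, returns an $\alpha$-approximate solution for some finite $\alpha$. The protocol may be interactive, may use a common blackboard, and may depend on the set of stragglers.
\begin{enumerate}
\item[(a)] If $S\le c\,n\log k\cdot\min\{t+1,\frac{s\log k}{s-t}\}$, the scheme communicates at least $c\,n^{1/4}k^{-s}$ bits.
\item[(b)] If $t\ge1$ and $S\le c\,n\log k\cdot\min\{t+1,\frac{\log k}{\ln(s/t)}\}$, it communicates at least $c\,(n/s)^{1/4}/k$ bits.
\end{enumerate}
\end{theorem}

Since $\ln(s/t)\le(s-t)/t$, part (b) gives the optimal order of redundancy whenever $t=\Omega(s)$, with only polynomial losses in $s$ and $k$.

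The idea is to group the responding nodes into about $\frac12\log k$ coalitions, each of which stores too little to determine a typical point. Each coalition is then blind to one direction in which that point can be changed, like a player who cannot see one row of the input. Some points may be stored verbatim on a few nodes, so the stragglers and the coalitions have to be chosen according to the code. The next lemma makes this choice.

Let $\mu_p$ be the law of the random subset of $[s]$ that contains each element independently with probability $p$. A \emph{cover} is a tuple $(\calt_1,\dots,\calt_q)$ of subsets of $[s]$ whose union has at least $s-t$ elements.

\begin{lemma}\label{lem:cover}
Let $\calf$ be a family of subsets of $[s]$ with $\mu_p(\calf)\ge1/2$.
\begin{enumerate}
\item[(a)] If $p=\min\{1,\max\{\frac{12}{t+1},\frac{4(s-t)}{sq}\}\}$, then $\calf^q$ contains a cover.
\item[(b)] If $t\ge1$ and $p=\min\{1,\max\{\frac{12}{t+1},\frac{4\ln(s/t)}{q}\}\}$, then $q$ independent samples from $\mu_p$ form a cover in $\calf^q$ with probability at least $2^{-q}/(2s)$.
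\end{enumerate}
\end{lemma}

Part (a) is related to Frankl's bounds for multiply intersecting families (see~\cite{FT}). We prove it by a sequential coupling in the style of Marton~\cite{Marton}. Grouping linear forms so that no group spans a given form is also the idea behind the complexity of a linear system defined by Green and Tao~\cite{GT}.

We now describe the hard instances. Put $r=D-2\ge4$, $q=\lfloor r/2\rfloor$ and $N=n-k+1\ge n/2$. We use points of $\{0,1\}^{r+2}$, padded with zeros to dimension $d$. Since $2^{r+1}\le k+1<2^{r+2}$, we can fix a set $U$ of $k+1$ such points that contains all those with first coordinate $0$. Let $\p e$ be the last unit vector of $\F_2^r$, and call the two points $(0,1,\p 0)$ and $(0,1,\p e)$ \emph{special}. For $J\subseteq[N]$ and $\p a=(\p a_1,\dots,\p a_N)\in(\F_2^r)^N$, the dataset has the points
\[
\p p_j=(0,\mathbf 1[j\in J],\p a_j),\qquad j\in[N],
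\]
followed by the $k-1$ nonspecial points of $U$.

Under the distribution $\cald_J$, the $\p a_j$ are independent. They are uniform on $\F_2^r$ for $j\notin J$ and uniform on $\Sigma=\F_2^r\setminus\{\p0,\p e\}$ for $j\in J$. For $j\in J$ and $\p v\in\{\p 0,\p e\}$, let $\cald_{J,j,\p v}$ be the same distribution with $\p a_j$ replaced by $\p v$. A dataset drawn from $\cald_{J,j,\p v}$ has exactly $k$ distinct points. So $\OPT=0$, and the only correct output is the set $C_{\p v}$ of these points. Note that $C_{\p0}\ne C_{\p e}$.

Fix $\omega$. Every function of a single bit is affine over $\F_2$, so the stored bits are affine in the coordinates of these datasets. A set $\calt$ of nodes thus stores $G_\calt\,\p a$ plus a vector that does not depend on $\p a$. The matrix $G_\calt$ has one row per stored bit and does not depend on $J$. Define the subspace
\[
W_j(\calt)=\big\{\p a_j\ :\ G_\calt\,\p a=0\text{ and }\p a_{j'}=\p0\text{ for all }j'\in J\setminus\{j\}\big\}\subseteq\F_2^r
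\]
and the family $\calf_j=\{\calt:\dim W_j(\calt)>r/2\}$. Given $\omega$, $J$ and $p$, we call $j\in J$ \emph{useful} if
\begin{enumerate}
\item[(i)] $\mu_p(\calf_j)\ge1/2$, and
\item[(ii)] for both values of $\p v$, with probability at least $9/10$ over $\cald_{J,j,\p v}$, the scheme outputs $C_{\p v}$ for every set of stragglers.
\end{enumerate}

\begin{lemma}\label{lem:useful}
If $S\le rN/(40p)$, then for some $\omega$ and $J$ at least $N/4$ indices are useful.
\end{lemma}

\begin{lemma}\label{lem:embed}
Fix $\omega$ and $J$. If one cover lies in $\calf_j^q$ for $M\ge1$ useful indices $j$, then the scheme communicates $\Omega\big((M/2^r)^{1/4}/(2^qq)\big)$ bits.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $p$ from the corresponding part of Lemma~\ref{lem:cover}. Both $r$ and $q$ are $\Theta(\log k)$, so for small $c$ the hypothesis implies $S\le rN/(40p)$. Fix $\omega$ and $J$ as in Lemma~\ref{lem:useful}.

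By Lemma~\ref{lem:cover}, a single cover serves at least a fraction $\beta$ of the useful indices. In part (a) we may take $\beta=2^{-sq}$, because there are only $2^{sq}$ tuples. In part (b) we may take $\beta=2^{-q}/(2s)$, by averaging. Since $2^r\le k$ and $2^q\le\sqrt k$, Lemma~\ref{lem:embed} gives the bound
\[
\Omega\big((\beta n)^{1/4}/(k^{3/4}\log k)\big).
\]
The two claims follow from $\beta\ge k^{-s/2}$ and $\beta\ge1/(2s\sqrt k)$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. For $k<31$, the lower bound follows from \eqref{eq:singleton}. For $k\ge31$, apply Theorem~\ref{thm:lower}(a) with $d=D$ and $L=1$. Then the redundancy is $S/(nD)$ with $D\le2\log k$, and an optimal solution for a coreset is a finite approximation for $P$.
\end{proof}

\section{Conclusion and Future directions}

Against a constant fraction of worst-case faults, coding lowers the redundancy of clustering from linear in the number of nodes to logarithmic in the number of clusters. No binary linear code does better in all dimensions. Our results are theoretical and we have not run experiments. The constant in Lemma~\ref{lem:AG} and the polynomial bounding the message length are both large, and a practical scheme would have to reduce them.

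Our lower bound uses characteristic two. We do not know whether it holds for linear codes over other fields, or for real linear codes of bounded precision. We also do not treat $(r,k)$-subspace clustering, which the assignments of~\cite{GMR} do handle. Extending our method to it would require a low-degree way to delete the points near $k$ subspaces.

\appendix

\section{Missing proofs from Section~\ref{sec:sketch}}

Both proofs use classical facts about BCH and Reed--Solomon codes~\cite{MS}.

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Let $\Lambda(Y)=\sum_{e\le k}\Lambda_eY^e$ be the product of $Y-y$ over the keys $y$ of the cells in $H$. Let $X$ be the set of indices in the list. For $j\in I$, the value $\Lambda(y_l(\p q_j))$ is nonzero exactly when $j\in X$. From the sketch we compute
\[
\sum_{e=0}^k\Lambda_e\,Z(l,I,e,u)=\sum_{j\in X}\theta_j^{\,u}\,\Lambda(y_l(\p q_j))\,\big(1,\pi(\p q_j)\big),\qquad 0\le u<2B .
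\]
In each coordinate, these $2B$ values are the syndrome of a vector of weight at most $B$ with respect to the Vandermonde parity-check matrix $(\theta_j^u)$. Reed--Solomon syndrome decoding recovers that vector. The first coordinate gives $X$ and the nonzero factors $\Lambda(y_l(\p q_j))$. Dividing the other coordinates by these factors gives $\pi(\p q_j)$, and hence $\p q_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
An integer with $a$ ones in its binary expansion is at least $2^a-1$. So every $e\le k$ has at most $D-1$ ones, and $y^e$ is a product of at most $D-1$ factors of the form $y^{2^i}$. Squaring is $\F_2$-linear, so each factor $y_l(\p q_j)^{2^i}$ is an $\F_2$-linear function of $x(\p q_j)$. Multiplication in $\F$ is $\F_2$-bilinear. Hence each bit of $\theta_j^u\,y_l(\p q_j)^e$ has degree at most $D-1$. The payload adds at most one to the degree. The sets $I$ and the elements $\theta_j$ do not depend on the part.
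\end{proof}

\section{Missing proofs from Section~\ref{sec:coreset}}

\begin{proof}[Proof of Lemma~\ref{lem:coreset}]
We identify the points of a part with their indices, so they are counted with multiplicity. Write $N_i=2^iT$. Moving each optimal center to its nearest data point at most doubles the distance from any data point to that center. This gives a set $C^*$ of at most $k$ grid points with $\cost(P,C^*)\le2^z\OPT$.

\medskip\noindent\textbf{The translation.}
Let $\p c\in C^*$ and $0\le l\le L$. In a given coordinate, the integers within $\lfloor2^l/\kappa\rfloor$ of $\p c$ are split by a level-$l$ boundary with probability at most $2/\kappa$. For $l=0$ this probability is zero. So, except with probability $2kdL/\kappa=\delta/4$, every grid point within distance $2^l/\kappa$ of a center in $C^*$ shares its level-$l$ cell, for all $l$. Fix such a $\sigma$.

For a part $Q$, let $O_l$ be the set of its points whose level-$l$ cell contains no center of $C^*$. Then
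\begin{equation}\label{eq:outliers}
|O_l|\,(2^l/\kappa)^z\le\cost(Q,C^*),\qquad O_{L+1}=\emptyset .
\end{equation}

\noindent\textbf{The samples.}
We require the following for every part $Q$, level $l$ and index $i$.
\begin{enumerate}
\item[(E1)] If $W$ is $O_l$, or the set of points of $Q$ in one level-$l$ cell, and $|W|<N_i$, then $|W\cap I_i|<2T$.
\item[(E2)] If $W$ is the set of points of $Q$ outside some collection of at most $k$ level-$l$ cells, and $|W|>4(k+1)N_i$, then $|W\cap I_i|\ge2(k+1)T$.
\item[(E3)] If $W$ has the form in (E2) and $|W|\le8(k+1)N_i$, then $|W\cap I_i|\le B$ and $|W\cap I_i'|\le B$.
\end{enumerate}
For fixed $Q,l,i$, there are at most $n+1$ sets in (E1), and by the Chernoff bound each fails with probability at most $e^{-T/3}$. There are at most $(n+1)^k$ sets in (E2) and (E3), and each of the three inequalities fails with probability at most $e^{-(k+1)T/2}$. The total failure probability is at most
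\[
4s(L+2)(h+1)(n+1)e^{-T/3}\le\delta/4,
\]
since $T\ge 100L\ln\big(8sh(n+1)^2/\delta\big)$.

\medskip\noindent\textbf{The cells.}
Assume (E1) and (E2), and fix a part $Q$. Every accepted pair $(l,i)$ has two properties:
\begin{equation}\label{eq:heavy}
\text{each cell of $H_{l,i}$ has at least $N_i$ points, and at most $4(k+1)N_i$ points lie outside $H_{l,i}$.}
\end{equation}
Indeed, a cell added at stage $i'\ge i$ has at least $N_{i'}\ge N_i$ points by (E1). The second property follows from (E2) and the acceptance test.

Next, suppose $|O_l|<N_i$. We claim that $(l,i')$ is accepted for every $i'\ge i$, and we argue by downward induction on $i'$. After the update at stage $i'$, each cell of $H$ has at least $N_{i'}>|O_l|$ points. It therefore contains a center of $C^*$, so $|H|\le k$. Each of the at most $k$ cells that contain a center and are not in $H$ has fewer than $2T$ points of $X$. So does $O_l$, by (E1). Fewer than $2(k+1)T$ points of $X$ remain outside $H$, and the pair is accepted.

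In particular $(L+1,i)$ is always accepted, so every $l_i$ exists. Since $N_h>n$, we have $H_h=\emptyset$ by \eqref{eq:heavy}, so every point has a rank. The ideal run is thus well defined.

In a call with the sample $I_i$, $i<h$, at most $4(k+1)N_{i+1}=8(k+1)N_i$ points lie outside the deleted cells, by \eqref{eq:heavy}. The same bound is trivial for $i=h$, and it follows from \eqref{eq:heavy} for the calls with $I_i'$. By (E3), every call returns at most $B$ entries.

\medskip\noindent\textbf{The cost of one point.}
If $l_i\ge1$, then $(l_i-1,i)$ is not accepted, so $|O_{l_i-1}|\ge N_i$. By \eqref{eq:outliers}, the cells of $H_i$ have diameter at most
\[
\sqrt d\,2^{l_i}\le2\kappa\sqrt d\,\big(\cost(Q,C^*)/N_i\big)^{1/z}.
\]
If $l_i=0$, their diameter is zero. Now let $C$ be any set of at most $k$ centers, and put $\Psi_Q=\cost(Q,C)+\cost(Q,C^*)$. By \eqref{eq:heavy}, each cell of $H_i$ contains a point within distance $(\cost(Q,C)/N_i)^{1/z}$ of $C$. By the triangle inequality, every point $\p q$ in such a cell satisfies $\dist(\p q,C)^z\le\Gamma\Psi_Q/N_i$.

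Let $Q_i$ be the set of points of rank $i$. For $i\ge1$ these points lie in cells of $H_{i-1}$, so
\begin{equation}\label{eq:sens}
\dist(\p q,C)^z\le\frac{2\Gamma\Psi_Q}{2^iT}\qquad\text{for all }\p q\in Q_i .
\end{equation}

\noindent\textbf{All sets of centers at once.}
Fix $I_0,\dots,I_h$ satisfying (E1) and (E2). This determines the sets $Q_i$, and the samples $I_i'$ are independent of them. For $y\ge0$ let
\[
W_{C,y}=\{\p q\in Q_i:\dist(\p q,C)^z>y\}.
\]
This is the complement in $Q_i$ of a union of at most $k$ balls. Balls in $\R^d$ have VC dimension $d+1$, so by the Sauer--Shelah lemma there are at most $(n+1)^{k(d+1)}$ such sets.

For a binomial variable with mean $\mu$, put $a=\eps\mu/2+\lambda$. By Bernstein's inequality, a deviation of at least $a$ has probability at most
\[
2\exp\Big(-\frac{a^2}{2\mu+2a/3}\Big)\le2e^{-\eps a/5}\le2e^{-\eps\lambda/5}.
\]
By the choice of $\lambda$, except with probability $\delta/4$ we have
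\[
\Big|\,2^i|W_{C,y}\cap I_i'|-|W_{C,y}|\,\Big|\le\frac\eps2|W_{C,y}|+2^i\lambda
\]
for all parts, all $1\le i\le h$, and all $C$ and $y$. Integrate over $y$ from $0$ to the bound in \eqref{eq:sens}. This shows that the weighted cost of the output points from $Q_i$ differs from $\cost(Q_i,C)$ by at most
\[
\frac\eps2\cost(Q_i,C)+\frac{2\lambda\Gamma\Psi_Q}{T}.
\]
The points of rank $0$ are all output, with weight $1$. Finally, $\sum_Q\Psi_Q\le(1+2^z)\cost(P,C)$. Summing over ranks and parts, the total error is at most
\[
\Big(\frac\eps2+\frac{2(1+2^z)h\lambda\Gamma}{T}\Big)\cost(P,C)\le\eps\,\cost(P,C).
\]
The three failure probabilities sum to at most $3\delta/4$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:codes}}

\begin{proof}[Proof of Lemma~\ref{lem:AG}]
Apply Theorem~\ref{thm:GS} with $2s<2^a\le4s$. We get a function field of genus $g<4s$ with distinct rational places $U_1,\dots,U_s,V_1,\dots,V_s,\infty$. Let $\call(v)$ be the space of functions whose only pole is at $\infty$ and has order at most $v$. A nonzero function in $\call(v)$ has at most $v$ zeros, counted with multiplicity. By the Riemann--Roch theorem, the space of a divisor of degree $v$ has dimension at least $v+1-g$, with equality when $v\ge2g-1$.

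\medskip\noindent\textbf{Encoding.}
Consider the evaluation of $\call(9s)$ at $U_1,\dots,U_s$. Its kernel is the space of a divisor of degree $8s\ge2g-1$, so the kernel has codimension $s$ and the map is onto. Choose $e_1,\dots,e_s\in\call(9s)$ with $e_u(U_v)=\mathbf 1[u=v]$.

For each of the $\nu m$ bit positions in a part, let $x_u$ be the bit of part $u$ in that position, and form $f=\sum_ux_ue_u$. Put
\[
w=\lceil13Ds/s'\rceil\le14Ds/s' .
\]
Node $i$ stores the first $w$ coefficients of the expansion of $f$ in a local parameter at $V_i$. These form an element of the ring $\F_4[X]/(X^w)$ and take $2w$ bits. The encoding is $\F_2$-linear, and its redundancy is $2wm/(dL)\le4w\le56Ds/s'$.

\medskip\noindent\textbf{Messages.}
Substitute the $\nu m$ functions $f$ into $\Phi$. The result is a function $\varphi\in\call(9Ds)$, and $\varphi(U_u)$ is the value of $\Phi$ on part $u$. Truncated expansion at $V_i$ is a ring homomorphism. So node $i$ obtains the truncated expansion of $\varphi$ by evaluating $\Phi$ on its stored symbols, and it sends these $2w$ bits.

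\medskip\noindent\textbf{Decoding.}
We use the Welch--Berlekamp method. Let $a_i$ be the message received from node $i$. The coordinator solves a linear system to find a nonzero $\chi\in\call(bw+g)$ and a $\psi\in\call(bw+g+9Ds)$ such that $\psi$ and $\chi a_i$ agree to order $w$ at $V_i$, for every responding node $i$.

A solution exists. Since $\dim\call(bw+g)>bw$, some nonzero $\chi$ vanishes to order $w$ at the places of all Byzantine nodes, and we may take $\psi=\chi\varphi$.

For any solution, $\psi-\chi\varphi\in\call(bw+g+9Ds)$ vanishes to order $w$ at the place of each honest responding node. The number of these zeros is at least
\[
(s-t-b)w=bw+s'w\ge bw+13Ds>bw+g+9Ds .
\]
Hence $\psi=\chi\varphi$, and the coordinator recovers $\varphi=\psi/\chi$. Taking $\Phi$ to be a single variable shows that the code is lossless.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:RS}]
Let $w=\lceil\log2s\rceil$, choose distinct $\alpha_1,\dots,\alpha_s,\beta_1,\dots,\beta_s\in\F_{2^w}$, and take $\F$ to be an extension of $\F_{2^w}$. The $L$ lowest bits of each coordinate of $\p p+\sigma$ determine $\p p$. Let $\pi(\p p)$ consist of these $dL$ bits, packed linearly into $\lceil dL/w\rceil$ elements of $\F_{2^w}$. Put
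\[
M=\lceil D/\xi\rceil,\qquad K_1=\lceil s'/M\rceil,\qquad K=s'-D(K_1-1).
\]
Then $(1-\xi)s'\le K\le s'\le MK_1$. Divide the $K$ parts into at most $M$ groups of at most $K_1$ parts each.

For each $j\in[\nu]$ we form two kinds of polynomials over $\F_{2^w}$.
\begin{itemize}
\item For each payload position, take the polynomial of degree less than $K$ whose value at $\beta_u$ is that symbol of the $j$-th point of part $u$, for all $u\in[K]$.
\item For each group, level, and one of the $\ell$ key positions, take the polynomial of least degree whose value at $\beta_u$ is that key bit of the $j$-th point of part $u$, for all $u$ in the group. Its degree is less than $K_1$.
\end{itemize}
Node $i$ stores the values of all these polynomials at $\alpha_i$. The encoding is $\F_2$-linear, and it is lossless because $K\le s'$.

Write a key as $y=\sum_{a\le\ell}y^{(a)}\gamma_a$, with bits $y^{(a)}$ and fixed $\gamma_a\in\F$. Then $y^{2^i}=\sum_ay^{(a)}\gamma_a^{2^i}$. As in Lemma~\ref{lem:degree}, each entry of \eqref{eq:sketch} is therefore a polynomial over $\F$ of degree at most $D-1$ in the key bits and at most $1$ in the payload symbols.

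Fix a group, and substitute its key polynomials and the payload polynomials into such an entry. We get a univariate polynomial of degree at most
\[
(D-1)(K_1-1)+K-1<s' .
\]
For $u$ in the group, its value at $\beta_u$ is the entry of the sketch of part $u$. Node $i$ can compute and send its value at $\alpha_i$. At least $s'+2b$ values arrive and at most $b$ are false, so Reed--Solomon decoding recovers the polynomial. Doing this for all groups and entries gives Property~\ref{prop:sketch}, with messages at most $M\le\mathrm{poly}$ times as long as one sketch.

For each $j$, the number of bits that a node stores is at most
\[
dL+w+M(L+2)\ell w\le dL\Big(1+\frac{4M\ell w}{d}\Big)\le dL(1+8\xi),
\]
because $M\ell w/d\le(D/\xi+1)\xi^2/D\le2\xi$. The redundancy is thus at most $(1+8\xi)s/K$, which proves the lemma.
\end{proof}

\section{Missing proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
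If $p=1$, then $[s]\in\calf$ and both claims are immediate. Let $p<1$, and let $\eta$ be $\mu_p$ conditioned on $\calf$. The Kullback--Leibler divergence of $\eta$ from $\mu_p$ is at most $\ln2$. Write $\mathrm{kl}(x\|p)$ for the divergence between Bernoulli laws. It is convex in $x$, and for $x\le p/2$ it is at least $(p-x)^2/(2p)\ge p/8$.

\medskip\noindent(a)
We build $\calt_1,\dots,\calt_q$ together, deciding on the elements $i=1,\dots,s$ in order. At step $i$, let $\pi_{u,i}$ be the probability that a sample from $\eta$ contains $i$, given that it agrees with $\calt_u$ on $[i-1]$. Lay arcs of lengths $\pi_{1,i},\dots,\pi_{q,i}$ end to end around a circle of length one. Pick a fresh uniform point on the circle, and put $i$ in $\calt_u$ if the point lies in arc $u$.

Each $\calt_u$ has law $\eta$, so it belongs to $\calf$. Given the past, $i$ joins the union with probability $\min\{1,q\bar\pi_i\}$, where $\bar\pi_i$ is the average of the $\pi_{u,i}$ over $u$. By convexity and the chain rule,
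\begin{equation}\label{eq:kl}
\sum_i\E\,\mathrm{kl}(\bar\pi_i\|p)\le\frac1q\sum_u\sum_i\E\,\mathrm{kl}(\pi_{u,i}\|p)\le\ln2 .
\end{equation}
The expected number of $i$ with $\bar\pi_i<p/2$ is therefore at most $8\ln2/p\le(t+1)/2$. Hence
\[
\E\Big|\bigcup_u\calt_u\Big|\ge\min\Big\{1,\frac{qp}2\Big\}\Big(s-\frac{t+1}2\Big).
\]
If $qp\ge2$, this exceeds $s-t-1$. Otherwise it is at least $qps/4\ge s-t$. In either case some outcome is a cover.

\medskip\noindent(b)
A sample from $\eta$ contains $i$ with probability $\E\bar\pi_i$. By \eqref{eq:kl} and convexity, this probability is at least $p/2$ for all but at most $(t+1)/2$ elements. Each of the nonexceptional elements is missed by $q$ independent samples from $\eta$ with probability at most $e^{-qp/2}\le(t/s)^2$. The expected number of missed elements is at most
\[
\frac{t+1}2+\Big(s-\frac{t+1}2\Big)\frac{t^2}{s^2}\le t+\frac12,
\]
where we used $(2s-t)t\le s^2$. By Markov's inequality, the samples form a cover with probability at least $1/(2t+2)\ge1/(2s)$. Finally, $q$ independent samples from $\mu_p$ all lie in $\calf$ with probability at least $2^{-q}$, and given this event they are independent samples from $\eta$.
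\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:useful}]
Choose $\omega$ according to the scheme, and independently choose a uniformly random $J\subseteq[N]$. Let $f_j(\calt)=r-\dim W_j(\calt)$, and let $S_\calt$ be the number of rows of $G_\calt$.

Fix $\omega$, $J$ and $\calt$. The vectors $\p a$ that vanish on $J$ and satisfy $G_\calt\,\p a=0$ form a space of dimension at least $r(N-|J|)-S_\calt$. This space embeds in $\prod_{j\notin J}W_j(\calt)$. Therefore
\[
\sum_{j\notin J}f_j(\calt)\le S_\calt .
\]
The quantity $f_j(\calt)$ depends on $J$ only through $J\setminus\{j\}$, so it is independent of the event $j\in J$. Taking $\calt\sim\mu_p$, we get
\[
\E\sum_{j\in J}f_j(\calt)=\E\sum_{j\notin J}f_j(\calt)\le pS .
\]
An index that violates (i) has $\E_\calt f_j(\calt)\ge r/4$. So the expected number of such indices in $J$ is at most $4pS/r\le N/10$.

Now fix $J$, $j\in J$ and $\p v$. The distribution $\cald_{J,j,\p v}$ does not depend on $\omega$, so the failure probability under it, averaged over $\omega$, is at most $1/100$. By Markov's inequality and a union bound over $\p v$, the index $j$ violates (ii) with probability at most $1/5$ over $\omega$. The expected number of such indices in $J$ is at most $N/10$.

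The expected number of useful indices is thus at least $N/2-N/5\ge N/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $(\calt_1,\dots,\calt_q)$ be the cover, and let $J_0\subseteq J$ be the set of $M$ useful indices. Declare the nodes outside $\bigcup_u\calt_u$ to be the stragglers. The output is now a deterministic function of $\p a$. Since $C_{\p0}\ne C_{\p e}$, we can fix $\p v\in\{\p0,\p e\}$ with
\begin{equation}\label{eq:gap}
\Pr_{\cald_J}[\text{output}=C_{\p v}]\le\frac12,\qquad\text{while}\qquad
\Pr_{\cald_{J,j,\p v}}[\text{output}=C_{\p v}]\ge\frac9{10}\quad\text{for all }j\in J_0 .
\end{equation}
The output is not constant, so at least one bit is sent. Let $N_0=\lfloor\sqrt{M/2^r}/20\rfloor$. If $N_0=0$, one bit already meets the claimed bound. Otherwise we use the scheme to solve unique set disjointness on $q\times N_0$ matrices.

\medskip\noindent\textbf{Blind directions.}
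For $j\in J_0$, each space $W_j(\calt_u)$ has dimension greater than $r/2\ge q$. We can therefore choose $\p w_{j,u}\in W_j(\calt_u)$ greedily so that $\p e,\p w_{j,1},\dots,\p w_{j,q}$ are linearly independent. By the definition of $W_j$, there is a vector $\p g_{j,u}\in\ker G_{\calt_u}$ whose block $j$ is $\p w_{j,u}$ and whose other blocks in $J$ are zero.

Let $E_j$ be an invertible $r\times r$ matrix with first $q$ columns $\p w_{j,1},\dots,\p w_{j,q}$ and last column $\p e$. We describe block $j\in J_0$ by the coordinates $\zeta_j$ defined through $\p a_j=\p v+E_j\zeta_j$. This change of coordinates maps $\p0$ to $\p v$ and preserves $\{\p0,\p e\}$, so it permutes $\Sigma$.

\medskip\noindent\textbf{The protocol.}
The players use shared randomness to choose a uniform injection $\iota:[N_0]\to J_0$. They also draw $\p a^0\sim\cald_J$ and reset its blocks in the image of $\iota$ to $\p v$. On input $Y$, they simulate the scheme on the dataset given by
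\[
\p a=\p a^0+\sum_{c\in[N_0]}\sum_{u\in[q]}(1+Y_{u,c})\,\p g_{\iota(c),u}.
\]
Row $u$ of $Y$ only affects terms in $\ker G_{\calt_u}$. So player $u$ can compute the contents of every node in $\calt_u$. Every responding node lies in some $\calt_u$, and the coordinator has no input. The players can thus simulate the whole protocol on the blackboard at the same cost. They accept if the output is $C_{\p v}$.

\medskip\noindent\textbf{The distribution of $\p a$.}
The blocks outside $J$ are masked by $\p a^0$, so they are uniform and independent of the blocks in $J$. The blocks in $J$ outside the image of $\iota$ are independent and uniform on $\Sigma$. Block $\iota(c)$ has coordinates
\[
\zeta_{\iota(c)}=(1+Y_{1,c},\dots,1+Y_{q,c},0,\dots,0).
\]
This is $\p0$ if column $c$ is all ones. Otherwise it lies in $\Sigma$, because $q<r$. Hence $(\zeta_j)_{j\in J_0}$ is a uniform string over $\Sigma$ in which $N_0$ prescribed symbols have been planted at random distinct positions.

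Consider planting one symbol of $\Sigma$ at a random position of a uniform string of length $M'$. The likelihood ratio against the uniform string is $|\Sigma|X/M'$, where $X$ counts the occurrences of that symbol. Under the uniform law this ratio has mean $1$ and variance at most $|\Sigma|/M'$. So the total variation distance is at most $\frac12\sqrt{|\Sigma|/M'}$.

Now undo the planting of the symbols that lie in $\Sigma$, one at a time. At each step we condition on the positions of the other symbols that are still planted, which leaves $M'\ge M-N_0\ge M/2$ positions. The total change in distribution is at most $N_0\sqrt{2^r/M}\le1/20$.

If $Y$ has no all-ones column, the law of $\p a$ is therefore within $1/20$ of $\cald_J$. If it has one, the law is within $1/20$ of the uniform mixture of the $\cald_{J,j,\p v}$ over $j\in J_0$. By \eqref{eq:gap}, the players accept with probability at most $0.55$ in the first case and at least $0.85$ in the second. A constant number of independent repetitions gives error at most $1/3$. By Theorem~\ref{thm:disj}, the scheme communicates $\Omega(\sqrt{N_0}/(2^qq))$ bits, as claimed.
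\end{proof}

\end{document}
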